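\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\my}{\mathbf{y}}
\newcommand{\mf}{\mathbf{f}}
\newcommand{\mg}{\mathbf{g}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\free}{\mathrm{free}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Exact memorization with optimal size and optimal\\ total weight for two-layer ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2020, Bubeck, Eldan, Lee and Mikulincer showed that a two-layer ReLU network can fit $n\le \mathrm{poly}(d)$ well-dispersed points of $\R^d$ up to error $\varepsilon$, with $\tilde O(n/(d\varepsilon))$ neurons and total weight $\tilde O(\sqrt n/\varepsilon)$. We remove the error and all the logarithmic factors. For random points on the sphere, with high probability \emph{every} label vector $\my\in\R^n$ is memorized \emph{exactly} by a network with $O(n/d)$ neurons and total weight $O(\|\my\|)$. Both bounds are optimal up to constants. They follow from a deterministic theorem which also covers the data sets of the earlier work. The main idea is to sample the neurons in a dependent way: their weights are driven by Brownian motions, coupled so that the sampling errors cancel.
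\end{abstract}

\section{Introduction}

Let $\psi(t)=\max(t,0)$. We write $\cF_k$ for the set of two-layer networks with at most $k$ neurons, and $\WW$ for the \emph{total weight} of such a network:
\[
f(x)=\sum_{\ell\le k}a_\ell\,\psi(w_\ell\cdot x+b_\ell),\qquad \WW(f)=\sum_{\ell\le k}|a_\ell|\sqrt{\|w_\ell\|^2+b_\ell^2}.
\]
Given points $x_1,\dots,x_n\in\mathbb S^{d-1}$, put $\mf=(f(x_i))_{i\in[n]}$. The network \emph{memorizes} the labels $\my\in\R^n$ if $\mf=\my$. Memorizing arbitrary bounded labels takes $\Omega(n/d)$ neurons and total weight $\Omega(\sqrt n)$, see Proposition~\ref{prop:lower}. The question is whether one network can meet both bounds.

This question was studied by Bubeck, Eldan, Lee and Mikulincer \cite{BELM}. Extending a construction of Baum \cite{Baum}, they memorize points in general position with $4\lceil n/d\rceil$ neurons, but with a total weight which is polynomially too large. Their main result, the harmonic network, has small weight and gives up exactness. Precisely, suppose that $|x_i\cdot x_j|\le\gamma$ for $i\ne j$, that $n\le\mathrm{poly}(1/\gamma)$ and that $\|\my\|^2=n$. Then \cite[Theorem 5]{BELM} reaches squared error $\varepsilon n$, after discarding up to $1/\gamma^2$ of the points, with
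\begin{equation}\label{eq:old}
k=\tilde O\Big(\frac{\log(1/\varepsilon)}{\varepsilon}\,n\gamma^2\Big),\qquad \WW(f)=\tilde O\Big(\frac{\log(1/\varepsilon)}{\varepsilon}\,\gamma\sqrt{dn}\Big).
\end{equation}
Here $\tilde O$ hides a power of $\log n$ whose exponent grows with $\log n/\log(1/\gamma)$.

\paragraph{Our main contribution: both lower bounds are attained at once.}

\begin{theorem}\label{thm:random}
Fix $\nu\ge1$. Let $d\le n\le d^\nu$ and let $x_1,\dots,x_n$ be independent and uniform on $\mathbb S^{d-1}$. With probability tending to one as $d\to\infty$, for every $\my\in\R^n$ there is $f\in\cF_k$ with
\[
\mf=\my,\qquad k\le C_\nu\,\frac nd,\qquad \WW(f)\le C_\nu\|\my\|,
\]
where $C_\nu$ depends only on $\nu$.
\end{theorem}

Randomness is only used to verify the following condition.

\begin{definition}\label{def:disp}
Let $\gamma\in(0,1)$ and $L=\lfloor\gamma^{-1/8}\rfloor$. Unit vectors $(x_i)_{i\in[n]}$ are \emph{$\gamma$-dispersed} if
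\begin{itemize}
\item $\sum_{j\ne i}(x_i\cdot x_j)^2\le n\gamma^2$ for all $i\in[n]$, and
\item $\sum_{i\in S}\sum_{j\in S'\setminus\{i\}}(x_i\cdot x_j)^2\le L^2\gamma^2$ for all $S,S'\subset[n]$ of size at most $L$.
\end{itemize}
\end{definition}

This is an averaged form of the assumption $|x_i\cdot x_j|\le\gamma$, and is implied by it. The averaging saves a logarithm: the points of Theorem~\ref{thm:random} are $(7/\sqrt d)$-dispersed with high probability (Appendix~\ref{app:random}). Theorem~\ref{thm:random} is therefore a special case of the next result.

\begin{theorem}\label{thm:main}
Let $\nu\ge1$, and let $(x_i)_{i\in[n]}$ be $\gamma$-dispersed with $2\le n\le\gamma^{-\nu}$. For every $\my\in\R^n$ there is $f\in\cF_k$ with
\[
\mf=\my,\qquad k\le C_\nu(1+n\gamma^2),\qquad \WW(f)\le C_\nu(1+\gamma\sqrt d)\,\|\my\|.
\]
\end{theorem}

Compared with \eqref{eq:old}, there is no error, no discarded point and no logarithm. In particular this removes the factor $1/\varepsilon$, a problem left open in \cite[Section 1]{BELM}. Our theorems assert existence, and we make no claim about training algorithms.

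\paragraph{Cancelling the noise.}
Consider random data and bounded labels. A variant of the harmonic neuron gives a random network of constant size and weight $O(\sqrt n)$ whose \emph{expected} output is $\my$. The average of $Cn/d$ independent copies has a constant relative error. Repeating this on the residual costs $Cn/d$ new neurons in each round, so boosting loses a logarithm in the size.

We instead let each weight be the endpoint of a Brownian motion. The output of the network is then a stochastic integral, and we are free to correlate the motions. We use this freedom twice. One coupling turns the sampling error into a sum of two Gaussian vectors. Another produces a network with $O(n/d)$ neurons whose output is a Gaussian vector, which lets us subtract that error. What remains is smaller than $\my$ by a \emph{power} of $n/d$. After a bounded number of rounds, the residual is so small that we can afford to fit it with a Baum-type network. Since each motion keeps its marginal law, we only ever need to understand a network at random weights.

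We end the introduction with the two lower bounds, both of which are noted in \cite{BELM}.

\begin{proposition}\label{prop:lower}
Let $x_1,\dots,x_n\in\mathbb S^{d-1}$. If every $\my\in[-1,1]^n$ is memorized by a network in $\cF_k$, then $k\ge n/(d+2)$. Moreover, there is $\my\in\{-1,1\}^n$ such that $\mf=\my$ implies $\WW(f)\ge\|\my\|/\sqrt8$.
\end{proposition}

\begin{proof}
The vector $\mf$ is a locally Lipschitz function of $k(d+2)$ parameters, so its range has measure zero if $k(d+2)<n$. For uniform signs $y_i$, the contraction principle gives
\[
\E\sup_{\|w\|^2+b^2\le1}\Big|\sum_iy_i\psi(w\cdot x_i+b)\Big|\le2\,\E\Big\|\sum_iy_i(x_i,1)\Big\|\le\sqrt{8n}.
\]
Hence for some choice of signs, $\mf=\my$ implies $n=\mf\cdot\my\le\sqrt{8n}\,\WW(f)$.
\end{proof}

\section{Related works}

\paragraph{Memorization with few neurons.}
Exact memorization with $O(n/d)$ neurons goes back to \cite{Baum} for threshold units, and to \cite{YSJ,BELM} for the ReLU. In the kernel regime, Daniely \cite{Daniely} fits random binary labels with $\tilde O(n/d)$ neurons. Montanari and Zhong \cite{MZ} show that the neural tangent model interpolates arbitrary labels on random data once $kd\ge n\log^C(kd)$. That model is turned into a network by finite differences with a small step, which inflates the total weight. We know of no earlier improvement of \eqref{eq:old} as a joint bound on size and weight. Deep networks can memorize with far fewer parameters, at the price of a large bit complexity \cite{VYS}.

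\paragraph{Measures of regularity.}
The total weight has been used to control generalization since \cite{Bartlett}. A different trade-off, between the size and the Lipschitz constant, is the subject of the law of robustness \cite{BLN,BS,Shmalo}. Theorem~\ref{thm:random} shows that for worst-case labels the total weight obeys no such trade-off.

\paragraph{Gaussian couplings.}
A stochastic integral of contractions is an average of two standard Gaussian vectors. We take this device from the work on Talagrand's convexity problem \cite{Song,HST}, which inspired our approach. Lemma~\ref{lem:balance} is a block version of Nikolov's vector Koml\'os theorem \cite{Nikolov}. Steering a random walk with such covariance matrices is a familiar method in discrepancy theory \cite{DGLN}, and couplings of Gaussians with a small sum are studied in \cite{CGRT,LSS}.

\paragraph{Other ingredients.}
The perturbation \eqref{eq:v} of a Gaussian weight by Hermite polynomials is due to \cite{BELM}. We replace their complex averaging and truncation by a finite difference in a correlation parameter. Appendix~\ref{app:matrix} follows the intrinsic freeness principle of \cite{BBvH}, with crossings controlled as in \cite{Tropp,BBvH}, and it has a universality step in the spirit of \cite{BvH}. We give full proofs, because our matrices have dependent coefficients and we cannot lose a logarithm of the dimension. Finally, we use the argument of Bang's lemma \cite{Bang} and the theorem of Marcus, Spielman and Srivastava \cite{MSS}.

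\section{Preliminary results on memorization}\label{sec:prelim}

From now on the parameters are as in Theorem~\ref{thm:main}. The letters $C,c,\delta$ denote positive constants which depend only on $\nu$ and may change from line to line. We write $X$ for the matrix with rows $x_i$, $G=XX^\top$ for the Gram matrix, and $\|\cdot\|$ for the Euclidean or operator norm. The standard Gaussian facts (G1)--(G3) are recalled in Appendix~\ref{app:gauss}. Set
\[
\lambda=10^4(1+n\gamma^2),\qquad m=\text{the smallest even integer larger than }16\nu .
\]

Definition~\ref{def:disp} gives $|G_{ij}|\le L\gamma\le\gamma^{7/8}$ for $i\ne j$, and we have $\gamma\le2^{-1/\nu}$. If $\gamma$ is bounded below then $n$ is bounded, and the network $\sum_iy_i\psi(x_i\cdot x-\gamma^{7/8})/(1-\gamma^{7/8})$ proves Theorem~\ref{thm:main}. \emph{We thus assume that $\gamma$ is sufficiently small in terms of $\nu$}, and $o(1)$ refers to $\gamma\to0$. Note that $nL^{-m/2}=o(1)$.

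We call unit vectors $(x_i)_{i\in[n]}$ \emph{regular} if
\[
X^\top X\preceq\lambda I_d\qquad\text{and}\qquad\sum_{j\ne i}G_{ij}^2\,\one\{G_{ij}^2>1/L\}\le\frac1{100}\quad\text{for all }i.
\]
Regular data satisfy $\sum_jG_{ij}^2\le\lambda$ and $n\le\lambda d$. By the choice of $m$, both dispersed and regular data satisfy
\begin{equation}\label{eq:dom}
\sum_{j\ne i}|G_{ij}|^m\le\frac1{50}\qquad\text{for all }i.
\end{equation}

\begin{lemma}\label{lem:proj}
For dispersed data there is an orthogonal projection $Q$ such that $\|Qx_i\|^2\ge1/2$ for all $i$ and the vectors $x_i'=Qx_i/\|Qx_i\|$ are regular.
\end{lemma}

\begin{proof}
Let $P=I-Q$ project on the eigenspaces of $X^\top X$ with eigenvalue above $\lambda/2$. Then $\frac\lambda2\|Px_i\|^2\le\sum_jG_{ij}^2\le10^{-4}\lambda$. This gives the bound on $\|Qx_i\|$, and hence $\sum_ix_i'x_i'^\top\preceq\lambda I$.

The Gram matrix of any $L$ data points has norm at most $1+L\gamma\le2$. So for fixed $i$, the $L$ largest of the numbers $(Px_i\cdot x_j)^2$, $j\ne i$, sum to at most $4\cdot10^{-4}$, and each remaining one is at most $4\cdot10^{-4}/L$. Now $(x_i'\cdot x_j')^2\le8G_{ij}^2+8(Px_i\cdot x_j)^2$. The first $L$ indices contribute at most $8L^2\gamma^2+0.0032\le1/100$ in total, and each of the others has $(x_i'\cdot x_j')^2\le1/L$.
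\end{proof}

Call a network \emph{homogeneous} if all its biases vanish. If $g$ is homogeneous, then $f=g\circ Q$ has the same size, no larger weight, and $f(x_i)=\|Qx_i\|\,g(x_i')$. Results about homogeneous networks therefore pass from regular to dispersed data. The first such result is an exact construction whose loss in weight is a power of $\lambda$, with no dependence on $n$ or $d$.

\begin{proposition}\label{prop:baum}
For regular data, and hence for dispersed data, every $\my$ is memorized by a homogeneous $f\in\cF_{C\lambda}$ with $\WW(f)\le C\lambda^{3/2}\|\my\|$.
\end{proposition}

\begin{proof}
Assign the indices independently and uniformly to $\lceil600\lambda\rceil$ parts. For a part $S$ and $i\in[n]$, the sum $\sum_{j\in S}G_{ij}^2\one\{G_{ij}^2\le1/L\}$ has mean at most $1/600$. By Chernoff's bound it exceeds $1/100$ with probability at most $2^{-L/100}=o(n^{-2})$. So there is a partition with
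\begin{equation}\label{eq:part}
\sum_{j\in S\setminus\{i\}}G_{ij}^2\le\frac1{50}\qquad\text{for every part $S$ and every }i\in[n].
\end{equation}
We refine it using \cite[Corollary 1.5]{MSS}: vectors with $\sum u_iu_i^\top\preceq I$ and $\|u_i\|^2\le\eta$ can be split into $r$ classes, each with $\|\sum u_iu_i^\top\|\le(r^{-1/2}+\eta^{1/2})^2$. (It is stated there for $\sum u_iu_i^\top=I$, to which one reduces by adding short vectors.) Let $G_S$ be the Gram matrix of a part. The negative part of $G_S-I$ is a positive semidefinite contraction, and by \eqref{eq:part} its diagonal entries are at most $1/7$. View it as a Gram matrix and take $r=16$. We obtain $O(\lambda)$ parts which satisfy \eqref{eq:part} and $G_S\succeq I/2$.

It is now enough to memorize a nonnegative $\my$ supported on one part $S$, with three neurons and weight $C\lambda\|\my\|$. Choose $v$ with $v\cdot x_i=y_i$ on $S$ and $\|v\|\le\sqrt2\|\my\|$. For $j\notin S$, let $\tilde x_j$ be the component of $x_j$ orthogonal to $(x_i)_{i\in S}$, so that $\|\tilde x_j\|^2\ge1-2/50$. Put $t_j=2|v\cdot x_j|$, and choose signs $\epsilon_j$ which maximize the norm of $u=\sum_{j\notin S}\epsilon_jt_j\tilde x_j$. Flipping one sign cannot increase the norm, so
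\[
|u\cdot x_j|=|u\cdot\tilde x_j|\ge t_j\|\tilde x_j\|^2\ge|v\cdot x_j|\qquad(j\notin S).
\]
Also $u\cdot x_i=0$ on $S$, and $\|u\|\le\sqrt\lambda\|t\|\le2\lambda\|v\|$. The required network is
\[
\psi((u+v)\cdot x)+\psi((u-v)\cdot x)-2\psi(u\cdot x)=\max(|v\cdot x|-|u\cdot x|,0).\qedhere
\]
\end{proof}

\section{The flattening network}\label{sec:flat}

Our second construction need not reduce the Euclidean norm of the residual. Its role is to spread the residual evenly over the data points.

\begin{theorem}\label{thm:flat}
Let the data be dispersed, with $n\gamma^2\ge1$. For every $\my$ there is $f\in\cF_{C\lambda}$ with $\WW(f)\le C\gamma\sqrt d\,\|\my\|$ and $\|\mf-\my\|_\infty\le C\|\my\|/\sqrt n$.
\end{theorem}

Under this hypothesis $\lambda\le Cn\gamma^2$. Since $n\le\lambda d$ by Lemma~\ref{lem:proj}, we also have $\gamma\sqrt d\ge c$. The theorem is obtained by sampling from the following distribution.

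\begin{lemma}\label{lem:onestep}
In the setting of Theorem~\ref{thm:flat}, let $\|\my\|=1$. There are a random $f\in\cF_C$ and a vector $b\in\R_+^n$ with $\|b\|\le2$ such that
\[
\|\E\mf-\my\|\le\frac18,\qquad\E\WW(f)\le C\gamma\sqrt d,\qquad\|f(x_i)\|_{L^4}\le C(\gamma+b_i)\quad\text{for all }i.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Let $\|\my\|=1$ and $j\ge0$. Let $g$ be the average of $k=\lceil2^{-j}\lambda\rceil+k_0$ independent copies of the network of Lemma~\ref{lem:onestep}, where $k_0$ is a large constant. Split $e=\E\mg-\mg$ as $e'+e''$, with $e_i'=\gamma e_i/(\gamma+b_i)$. Since $\E e_i^4\le C(\gamma+b_i)^4/k^2$, Markov's inequality gives a realization with
\[
\WW(g)\le C\gamma\sqrt d,\qquad\|e''\|\le\frac C{\sqrt{k_0}}\le\frac1{16},\qquad\sum_i(e_i')^4\le\frac{Cn\gamma^4}{k^2}\le\frac{C4^j}n.
\]
By the last bound, the entries of $e'$ which exceed $A2^j/\sqrt n$ in absolute value form a vector of norm at most $C/A$. This is at most $1/16$ for a large constant $A$. Therefore
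\[
\my=\mg+z+\my',\qquad\|z\|_\infty\le A2^j\|\my\|/\sqrt n,\qquad\|\my'\|\le\|\my\|/4.
\]
Apply this step for $j=0,\dots,\lceil\log_2\lambda\rceil-1$, each time to the previous $\my'$. The input of step $j$ has norm at most $4^{-j}$. Hence the sizes sum to $O(\lambda)$, the weights to $O(\gamma\sqrt d)$, and the norms $\|z\|_\infty$ to at most $2A/\sqrt n$. The last $\my'$ has norm at most $\lambda^{-2}$, and we memorize it with Proposition~\ref{prop:baum}.
\end{proof}

\subsection{A random network with prescribed mean}

Here we assume only \eqref{eq:dom}, so the result also applies to regular data. Let $w,w',w''$ be independent standard Gaussian vectors in $\R^d$, and put $w_\rho=\rho w+\sqrt{1-\rho^2}\,w'$. Let $H_q$ denote the orthonormal Hermite polynomials and set $D=4m+1$. For $r\in\R^n$, define
\begin{equation}\label{eq:v}
v=\sum_jr_jH_D(w\cdot x_j)\,x_j,\qquad f_r(x)=\frac1\beta\sum_{q=0}^m(-1)^q\binom mq\psi\big((w_{q/m}+w''+v)\cdot x\big).
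\end{equation}
The constant $\beta\ne0$ depends only on $m$ and is chosen in the proof.

\begin{lemma}\label{lem:mean}
Put $s_i=(\sum_jr_j^2G_{ij}^2)^{1/2}$. Then $\E\WW(f_r)\le C(\sqrt d+\|r\|)$ and $\|f_r(x_i)\|_{L^4}\le C(1+s_i)$. Moreover, there is a constant $\tau\in(0,1)$ such that, whenever $s_i\le\tau$,
\[
|\E f_r(x_i)-r_i|\le\frac1{30}\Big(\sum_j|G_{ij}|^mr_j^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
By (G1) and \eqref{eq:dom} we have $\E\|v\|^2\le2\|r\|^2$, which bounds the weight. Fix $i$, put $z=v\cdot x_i$, and let $\partial$ be the derivative with respect to $w$ in the direction $x_i$. For $0\le q\le m$, the function $\partial^qz$ is a constant multiple of $\sum_jr_jG_{ij}^{q+1}H_{D-q}(w\cdot x_j)$. Put $\bar s=(\sum_jr_j^2G_{ij}^{2m+2})^{1/2}$. Then (G1), (G2) and H\"older's inequality give
\begin{equation}\label{eq:dz}
\|\partial^qz\|_{L^m}\le C\Big(\sum_jr_j^2G_{ij}^{2q+2}\Big)^{1/2}\le Cs_i^{1-q/m}\,\bar s^{\,q/m}.
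\end{equation}
The case $q=0$ gives the $L^4$ bound.

Let $\Psi(t)=\E\psi(t+g)$ with $g\sim\mathcal N(0,1)$. All its derivatives of positive order are bounded. With $a=w_\rho\cdot x_i$, the neuron of parameter $\rho$ has mean
\[
\E\Psi(a+z)=\E\Psi(g)+\beta_0\,\rho^D\sum_jG_{ij}^{D+1}r_j+R(\rho),
\]
where $R(\rho)=\E[\Psi(a+z)-\Psi(a)-\Psi'(a)z]$ and $\beta_0=\E[\Psi'(g)H_D(g)]$. Up to a positive factor, $\beta_0$ is the derivative of order $4m$ at zero of the density of $\mathcal N(0,2)$, so $\beta_0\ne0$. The sum in \eqref{eq:v} is an $m$-th finite difference in $\rho$. It annihilates constants and is positive on $\rho^D$. We can thus choose $\beta$ so that
\[
\Big|\E f_r(x_i)-\sum_jG_{ij}^{D+1}r_j\Big|\le C\sup_{0<\rho<1}|R^{(m)}(\rho)|.
\]
By (G3), $R^{(m)}(\rho)=\E\,\partial^m[\Psi^{(m)}(a+z)-\Psi^{(m+1)}(a)z]$, where $\partial$ acts on $z$ only. The chain rule produces the term $(\Psi^{(m+1)}(a+z)-\Psi^{(m+1)}(a))\,\partial^mz$, which is at most $C|z||\partial^mz|$ in absolute value. Every other term is a bounded multiple of a product $\partial^{q_1}z\cdots\partial^{q_p}z$ with $p\ge2$ and $q_1+\dots+q_p=m$. By \eqref{eq:dz}, $|R^{(m)}|\le Cs_i\bar s$ when $s_i\le1$.

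Let $Y=(\sum_j|G_{ij}|^mr_j^2)^{1/2}$. Then $\bar s\le Y$, and $|\sum_{j\ne i}G_{ij}^{D+1}r_j|\le Y/50$ by Cauchy--Schwarz and \eqref{eq:dom}. It remains to take $\tau$ small.
\end{proof}

\subsection{Completing the proof of Lemma~\ref{lem:onestep}}

Let $T$ be a large constant. We split the labels into three ranges and add up the corresponding networks. Put
\[
t_i^2=\sum_{j\ne i:\ |y_j|\le L^{-2}}y_j^2G_{ij}^2,\qquad E=\{i:t_i>\gamma\},\qquad b_i=|y_i|+t_i\one\{i\in E\}.
\]
The vector $(y_j^2\one\{|y_j|\le L^{-2}\})_j$ is a convex combination of vectors $\one_{S'}/L$ with $|S'|\le L$. By Definition~\ref{def:disp}, $\sum_{i\in S}t_i^2\le L\gamma^2$ whenever $|S|\le L$. Consequently $|E|<L$ and $\sum_{i\in E}t_i^2\le L\gamma^2$. In particular $\|b\|\le2$ and $t_i\le\sqrt L\gamma$ for all $i$. In each case below, $\my$ is restricted to the range in question and set to zero elsewhere.

\medskip\noindent\emph{Small labels: $|y_i|\le T\gamma$.}
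Take the network $\gamma f_r/c_0$, with $r=c_0\my/\gamma$ and $c_0=\tau/\sqrt{T^2+1}$. We have $s_i^2\le c_0^2(y_i^2+t_i^2)/\gamma^2$, so Lemma~\ref{lem:mean} gives the weight and moment bounds. Outside $E$ we have $s_i\le\tau$, and by \eqref{eq:dom} the error in the mean has norm at most $1/20$ there. On $E$, each coordinate of the error is at most $C\sqrt L\gamma$ by the moment bound, which contributes $o(1)$.

\medskip\noindent\emph{Medium labels: $T\gamma<|y_i|\le L^{-2}$.}
Treating the two signs separately, we may assume $y_i\ge0$. Fix bounded centered random variables $\zeta,\zeta'$ with the same first $m$ moments and with $\E\psi(\zeta)-\E\psi(\zeta')=1$. To obtain them, perturb the uniform density on $[-1,1]$ by a small multiple of the component of $\psi$ orthogonal to polynomials of degree at most $m$, and rescale. With independent copies $\zeta_j,\zeta_j'$ and an independent $g\sim\mathcal N(0,1)$, take
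\[
\psi\Big(\sum_jy_j\zeta_j\,x_j\cdot x+\gamma g\Big)-\psi\Big(\sum_jy_j\zeta_j'\,x_j\cdot x+\gamma g\Big).
\]
Its expected weight is at most $C$, and its $L^4$ norm at $x_i$ is at most $C(y_i+t_i+\gamma)$.

To compute the mean at $x_i$, replace $\zeta_j'$ by $\zeta_j$ for one index $j\ne i$ at a time. Averaging over $g$ turns $\psi$ into $\gamma\Psi(\cdot/\gamma)$, and $|y_jG_{ij}|\le\gamma/L$. By Taylor's formula, the mean changes in total by at most
\[
C\gamma\sum_{j\ne i}|y_jG_{ij}/\gamma|^{m+1}\le C\gamma L^{1-m}\,t_i^2/\gamma^2\le CL^{-m}=o(n^{-1/2}).
\]
After the replacement it equals $\E[\psi(y_i\zeta+Y)-\psi(y_i\zeta'+Y)]$, where $\E|Y|\le C(\gamma+t_i)$. This vanishes if $y_i=0$, and otherwise it is within $C(\gamma+t_i)$ of $y_i$. There are at most $(T\gamma)^{-2}$ medium labels. So the error has norm at most $C/T+o(1)$, with $C$ independent of $T$.

\medskip\noindent\emph{Large labels: $|y_i|>L^{-2}$.}
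Again assume $y_i\ge0$, and put $u=\sum_jy_jx_j$. There are at most $L^4$ large labels, and their sum is at most $L^2$. Hence $|u\cdot x_i-y_i|\le L^3\gamma$ for all $i$, and $\|u\|^2\le1+L^5\gamma\le2$. The neuron $\psi(u\cdot x-L^3\gamma)$ takes a value in $[0,y_i]$ at each $x_i$, and its error has norm at most $2L^5\gamma=o(1)$.

\medskip
The total error is at most $1/20+C/T+o(1)$, which is at most $1/8$ for large $T$ and small $\gamma$. \qed

\section{The coupled network}\label{sec:coupled}

We come to the main construction. With $O(\lambda)$ neurons, it reduces the error by a power of $\lambda$.

\begin{theorem}\label{thm:coupled}
Let the data be regular and $\|\my\|_\infty\le1$. There is a homogeneous $f\in\cF_{C\lambda}$ with $\WW(f)\le C\sqrt{\lambda d}$ and $\|\mf-\my\|^2\le Cn\lambda^{-\delta}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For bounded $\lambda$, use Proposition~\ref{prop:baum}. So let $\lambda$ be large; in particular $n\gamma^2\ge1$. Apply Theorem~\ref{thm:flat}, and then apply Theorem~\ref{thm:coupled}, through Lemma~\ref{lem:proj}, to the rescaled residual. This takes $O(\lambda)$ neurons and weight $C(\gamma\sqrt d+\sqrt{\lambda d/n})\|\my\|\le C\gamma\sqrt d\|\my\|$. The new residual has norm at most $C\lambda^{-\delta/2}\|\my\|\le\lambda^{-\delta/4}\|\my\|$. After $\lceil6/\delta\rceil$ such rounds the residual has norm at most $\lambda^{-3/2}\|\my\|$, and Proposition~\ref{prop:baum} memorizes it with weight $C\|\my\|$.
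\end{proof}

In the rest of the section the data are regular. Call a random network \emph{admissible} if it is homogeneous, lies in $\cF_{C\lambda}$, and has $\E\WW(f)\le C\sqrt{\lambda d}$. The two couplings described in the introduction give the following lemmas.

\begin{lemma}\label{lem:gauss}
There are an admissible $f$ and a standard Gaussian vector $\xi\in\R^n$, on a common probability space, with $\E\|\mf-\xi\|^2\le Cn\lambda^{-\delta}$.
\end{lemma}

\begin{lemma}\label{lem:noisy}
Let $\|\my\|_\infty\le1$. There are an admissible $f$, a number $0\le\alpha\le C$, and two standard Gaussian vectors $\xi_+,\xi_-\in\R^n$, possibly dependent, with
\[
\E\|\mf-\my-\alpha(\xi_++\xi_-)\|^2\le Cn\lambda^{-\delta}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:coupled}]
Take $f,\xi_\pm$ from Lemma~\ref{lem:noisy}. Draw $f_\pm$ from the conditional law of the network of Lemma~\ref{lem:gauss} given $\xi=\xi_\pm$. Then $f-\alpha(f_++f_-)$ is admissible and has expected squared error at most $Cn\lambda^{-\delta}$. Markov's inequality provides a suitable realization.
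\end{proof}

\subsection{Coupling Brownian weights}

Both lemmas use the following construction. Fix a finite partition of $[0,1]$ into intervals. On each interval, let $\Sigma_t$ be a constant positive semidefinite block matrix with identity diagonal blocks, chosen as a measurable function of the history up to the left endpoint. Given a standard Brownian motion $\tilde B$, the equation
\begin{equation}\label{eq:couple}
d(B^1_t,\dots,B^k_t)=\Sigma_t^{1/2}\,d\tilde B_t
\end{equation}
defines a process, one interval at a time. Each $B^\ell$ is a standard Brownian motion in the joint filtration. Hence any identity or estimate which involves a single $B^\ell$ holds regardless of the choice of $\Sigma_t$.

We also need two spectral estimates, proved in Appendix~\ref{app:matrix}. They allow a polynomially small proportion of outliers, and in exchange they contain no logarithm. A function of a standard Gaussian vector has \emph{rank at least $q$} if it is orthogonal to all polynomials of degree less than $q$.

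\begin{proposition}\label{prop:matrix}
For regular data the following hold.
\begin{enumerate}
\item[(a)] Let $\sigma:\R^2\to\R$ be smooth and of rank at least $m+1$, with $\E\sigma^2=1$ and with derivatives of order at most $m+1$ bounded by $B\ge1$. Let $k=\lceil2500\lambda\rceil$ and let $W_1,\dots,W_k$ be independent standard Gaussian $2\times d$ matrices. Then the singular values $s_1,\dots,s_n$ of
\[
J=\frac1{\sqrt k}\sum_{i,\ell}\sigma(W_\ell x_i)\,e_i(e_\ell\otimes x_i)^\top\in\R^{n\times kd}
\]
satisfy $\E\sum_i\dist(s_i,[0.9,1.1])^2\le CB^Cn\lambda^{-\delta}$.
\item[(b)] Let $\|r\|_\infty\le\lambda^{-1/2}$ and $w\sim\mathcal N(0,I_d)$. Then $M=\sum_ir_iH_{4m}(w\cdot x_i)x_ix_i^\top$ satisfies
\[
\E\tr\big[M^2\one\{|M|>3\}\big]\le Cn\lambda^{-1-\delta}.
\]
\end{enumerate}
\end{proposition}

\subsection{Memorizing Gaussian labels}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
For $a\in\R^2$, let
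\[
h(a)=\sum_{q=0}^{m+1}(-1)^q\Big|a_1\cos\frac{\pi q}{m+2}+a_2\sin\frac{\pi q}{m+2}\Big|.
\]
This is a homogeneous network with $2m+4$ neurons. Since $m$ is even, rotation by $\pi/(m+2)$ changes its sign. Its angular frequencies are thus odd multiples of $m+2$, and it has rank at least $m+2$. It follows that the bounded nonzero function $\partial_1h$ has rank at least $m+1$. For $t\in[1/2,1)$, define $\kappa_t>0$ and $\sigma_t$ by
\[
\kappa_t\sigma_t(a)=\E_{g\sim\mathcal N(0,1)}\,\partial_1h(\sqrt t\,a_1+\sqrt{1-t}\,g,\ a_2),\qquad\E\sigma_t^2=1.
\]
This operation multiplies each Hermite coefficient by a power of $\sqrt t$. So $\sigma_t$ has rank at least $m+1$, and $c\le\kappa_t\le C$. Each nonzero term of $\partial_1h$ is a multiple of the sign of a linear form which involves $a_1$. Hence $\sigma_t$ satisfies the assumptions of Proposition~\ref{prop:matrix}(a) with $B=C(1-t)^{-C}$.

Let $k=\lceil2500\lambda\rceil$ and let $B_t=(w_1(t),\dots,w_k(t))$ be a Brownian motion in $\R^{kd}$. Let $w_1',\dots,w_k'$ be independent standard Gaussian vectors, known at time zero. The network
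\[
\Phi(x)=\frac1{\sqrt k}\sum_\ell h(w_\ell(1)\cdot x,\ w_\ell'\cdot x)
\]
is admissible. By It\^o's formula, its vector of values is
\[
\boldsymbol\Phi=\E[\boldsymbol\Phi\mid B_{1/2},w']+\int_{1/2}^1\kappa_tJ_t\,dB_t,
\]
where $J_t$ is the matrix of Proposition~\ref{prop:matrix}(a) for $\sigma_t$, and $W_\ell$ has rows $w_\ell(t)/\sqrt t$ and $w_\ell'$.

At each point of a partition of $[1/2,1]$, move the $n$ singular values of $J_t$ to the nearest points of $[0.9,1.1]$ (recall that $kd\ge n$). Keep the resulting matrix $\tilde J_t$ until the next point. Since $J_t$ is continuous in $L^2$ and $\E\|J_t\|_\HS^2=n$, a fine enough partition gives, for some constant $\delta'>0$,
\begin{equation}\label{eq:clip}
\int_{1/2}^1\E\|J_t-\tilde J_t\|_\HS^2\,dt\le Cn\int_{1/2}^1\min\{1,(1-t)^{-C}\lambda^{-\delta}\}\,dt\le Cn\lambda^{-\delta'}.
\end{equation}

Now take two copies $\Phi^1,\Phi^2$, with the same $w'$ and with motions $B^1,B^2$ which agree until time $1/2$. After that time, put $Q_j=\tilde J^j_t(\tilde J_t^j)^\top$ and use \eqref{eq:couple} with the off-diagonal block
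\[
(\tilde J_t^1)^\top Q_1^{-1}\Big(\frac{Q_1+Q_2}2-I_n\Big)Q_2^{-1}\tilde J_t^2 .
\]
This block has norm at most $0.21/0.81<1$, so $\Sigma_t\succeq0$. The covariance of $\tilde J^1_tdB^1_t-\tilde J^2_tdB^2_t$ is
\[
\big(Q_1+Q_2-(Q_1+Q_2-2I_n)\big)\,dt=2I_n\,dt,
\]
which is deterministic. With $\kappa^2=2\int_{1/2}^1\kappa_t^2\,dt$, the vector
\[
\xi=\frac1\kappa\int_{1/2}^1\kappa_t\,(\tilde J^1_tdB^1_t-\tilde J^2_tdB^2_t)
\]
is therefore standard Gaussian. Take $f=(\Phi^1-\Phi^2)/\kappa$. The two conditional expectations at time $1/2$ cancel, and the lemma follows from \eqref{eq:clip} and It\^o's isometry.
\end{proof}

\subsection{Making the sampling error Gaussian}

The next lemma correlates $k$ Gaussian vectors so that the covariance of a given linear combination does not grow with $k$. At the same time, no variance is more than doubled.

\begin{lemma}\label{lem:balance}
Let $J=(J^1,\dots,J^k)$ be a row of matrix blocks with $\|J^\ell\|^2\le1/2$. There is a positive definite matrix $\Sigma$ with identity diagonal blocks, depending measurably on $J$, such that $\Sigma\preceq2I$ and $J\Sigma J^\top\preceq I$.
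\end{lemma}

\begin{proof}
Maximize $\log\det\Sigma-\tr(J\Sigma J^\top)$ over positive definite matrices with identity diagonal blocks. The domain is bounded, and the objective is strictly concave and tends to $-\infty$ at the boundary. So there is a unique maximizer, and it is continuous in $J$. By stationarity, $\Lambda=\Sigma^{-1}-J^\top J$ is block diagonal. The Schur complement formula gives $(\Sigma^{-1})_{\ell\ell}\succeq(\Sigma_{\ell\ell})^{-1}=I$, so $\Lambda\succeq I/2$. Thus $\Sigma^{-1}\succeq J^\top J+I/2$, which implies both claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noisy}]
We first match the mean exactly. On the cube $\|r\|_\infty\le\tau/\sqrt\lambda$ we have $s_i\le\tau$ for all $i$, so Lemma~\ref{lem:mean} gives $\|\E\mf_r-r\|_\infty\le\|r\|_\infty/20$. The continuous map $r\mapsto r-\E\mf_r+\tau\my/(2\sqrt\lambda)$ thus sends the cube to itself. By Brouwer's theorem, the cube contains a point $r$ with
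\[
\E\mf_r=\frac{\tau}{2\sqrt\lambda}\,\my.
\]
Since $\|r\|^2\le n/\lambda\le d$, we have $\E\WW(f_r)\le C\sqrt d$.

View $\mf_r$ as a function of $(w,w',w'')\in\R^{3d}$. The Jacobian of $v$ is $\sqrt D\,M$, with $M$ as in Proposition~\ref{prop:matrix}(b). The Jacobian of $\mf_r$ is therefore a fixed linear combination of $m+1$ matrices of the form
\[
\Delta X\,\big(\rho I+\sqrt D\,M,\ \sqrt{1-\rho^2}\,I,\ I\big),
\]
where $\Delta$ is diagonal with entries in $\{0,1\}$. Separate from $M$ its eigenvalues outside $[-3,3]$, and use $\|X\|^2\le\lambda$. This writes the Jacobian as $J+R$, where $\|J\|^2\le C_1\lambda/2$ for a constant $C_1$, and $\E\|R\|_\HS^2\le Cn\lambda^{-\delta}$.

Let $(w,w',w'')$ be the value at time one of a Brownian motion $B$. The Clark--Ocone formula represents $\mf_r-\E\mf_r$ as the stochastic integral of the conditional expectation of the Jacobian. Freeze the conditional expectation of $J$ at the left endpoints of a fine partition, and absorb the difference in the second term. We get
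\[
\mf_r-\E\mf_r=\int_0^1(J_t+R_t)\,dB_t,\qquad\|J_t\|^2\le\frac{C_1\lambda}2,\qquad\int_0^1\E\|R_t\|_\HS^2\,dt\le Cn\lambda^{-\delta},
\]
with $J_t,R_t$ adapted and $J_t$ piecewise constant.

Take $k=\lceil\lambda\rceil$ copies $f_r^1,\dots,f_r^k$. Couple their motions by \eqref{eq:couple}, with $\Sigma_t$ given by Lemma~\ref{lem:balance} for the blocks $J_t^\ell/\sqrt{C_1\lambda}$. Then
\[
\sum_\ell\mf_r^\ell=\frac{k\tau}{2\sqrt\lambda}\,\my+\sqrt{C_1\lambda}\int_0^1\Gamma_t\,d\tilde B_t+e,\qquad e=\sum_\ell\int_0^1R_t^\ell\,dB_t^\ell,
\]
where $\Gamma_t\Gamma_t^\top\preceq I_n$. Since $\Sigma_t\preceq2I$, It\^o's isometry gives $\E\|e\|^2\le Ckn\lambda^{-\delta}$. Let $B'$ be an independent Brownian motion in $\R^n$. By L\'evy's characterization, both vectors
\[
\xi_\pm=\int_0^1\Gamma_t\,d\tilde B_t\pm\int_0^1(I_n-\Gamma_t\Gamma_t^\top)^{1/2}\,dB_t'
\]
are standard Gaussian, and their average is $\int_0^1\Gamma_t\,d\tilde B_t$. The lemma holds with $f=\frac{2\sqrt\lambda}{k\tau}\sum_\ell f_r^\ell$ and $\alpha=\sqrt{C_1}\,\lambda/(k\tau)$.
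\end{proof}

\appendix

\section{Gaussian calculus}\label{app:gauss}

We use the Gaussian Poincar\'e inequality, the diagram formula for products of Hermite polynomials, and the following standard facts. See \cite{Janson} for background.

\begin{itemize}
\item[(G1)] If $a,a'$ are jointly Gaussian and standard, with correlation $\rho$, then $\E[F(a)H_q(a')]=\rho^q\,\E[F(a)H_q(a)]$. More generally, let $W$ be a standard Gaussian matrix and let $\sigma$ have rank at least $m$ and $\E\sigma^2=1$. Then $K_{ij}=\E[\sigma(Wx_i)\sigma(Wx_j)]$ satisfies $|K_{ij}|\le|G_{ij}|^m$. Under \eqref{eq:dom}, both $K$ and the entrywise product $K\circ G$ are therefore within $1/50$ of $I_n$ in operator norm.
\item[(G2)] On polynomials of bounded degree in a Gaussian vector, the $L^p$ norms, $1\le p<\infty$, are equivalent. The constants depend only on $p$ and the degree.
\item[(G3)] If $w,u$ are standard Gaussian vectors with cross-covariance $\rho I$, and $F$ has polynomially bounded derivatives, then $\frac d{d\rho}\E F(w,u)=\sum_j\E\,\partial_{w_j}\partial_{u_j}F(w,u)$.
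\end{itemize}

\section{Two random matrices}\label{app:matrix}

We prove both parts of Proposition~\ref{prop:matrix} together. In case (a), let $M=\left(\begin{smallmatrix}0&J\\J^\top&0\end{smallmatrix}\right)$. In case (b), let $k=B=1$ and $\sigma(a)=H_{4m}(a_1)$. In both cases
\[
M=\sum_{i\le n,\ \ell\le k}\sigma(W_\ell x_i)A_{i\ell},
\]
where the $A_{i\ell}$ are deterministic symmetric matrices with trace norm $\|A_{i\ell}\|_1\le2\lambda^{-1/2}$. Put $N=nk/\lambda$, and let $K$ be as in (G1). We compare $M$ with a Gaussian matrix, and that matrix with an operator whose spectrum is easy to locate.

\subsection{Three estimates}

Let $\nabla_{i\ell}$ denote the gradient in $a\in\R^2$ under the perturbation $W_\ell\mapsto W_\ell+ax_i^\top$.

\begin{lemma}\label{lem:params}
We have $\|\E M^2\|\le1.02$ and $\sum_{i,\ell,j,\ell'}(\tr A_{i\ell}A_{j\ell'})^2\le CN\lambda^{-2/m}$. Moreover, for $1\le q\le m$, every component $Y$ of $\nabla_{i\ell}^qM$ satisfies
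\begin{equation}\label{eq:deriv}
(\E\|Y\|^{4m})^{1/(4m)}\le CB\lambda^{-q/(2m)}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $i$ and put $S_q=\sum_jG_{ij}^{2q}x_jx_j^\top$. For a unit vector $u$, the numbers $(u\cdot x_j)^2$ are at most $1$ and sum to at most $\lambda$. H\"older's inequality and \eqref{eq:dom} give
\begin{equation}\label{eq:Sq}
\|S_q\|\le2\lambda^{\max(1-2q/m,\,0)},\qquad\tr S_q=x_i^\top S_{q-1}x_i\le\|S_{q-1}\|.
\end{equation}

In case (a), $\E JJ^\top=K\circ G$ and $\E J^\top J=k^{-1}I_k\otimes X^\top X$. The $A_{i\ell}$ are mutually orthogonal, so the sum in the lemma equals $4n/k$. Finally $\|Y\|\le B(\|S_q\|/k)^{1/2}$, which gives \eqref{eq:deriv}.

In case (b), $\E M^2=X^\top\diag(r)(K\circ G)\diag(r)X$. By \eqref{eq:Sq} with $q=2$, the sum in the lemma is at most $\lambda^{-2}\sum_{i,j}G_{ij}^4\le2N\lambda^{-2/m}$. The only nonzero component of the derivative is
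\[
Y=\sum_jc_jH_p(w\cdot x_j)x_jx_j^\top,\qquad p=4m-q\ge3m,\qquad|c_j|\le C\lambda^{-1/2}|G_{ij}|^q.
\]
We expand
\[
\E\tr Y^4=\sum_{j_1,\dots,j_4}G_{j_1j_2}G_{j_2j_3}G_{j_3j_4}G_{j_4j_1}\,\E\prod_{s=1}^4c_{j_s}H_p(w\cdot x_{j_s}).
\]
The diagram formula writes the expectation as a sum over loopless $p$-regular multigraphs on four vertices, with a factor $G_{j_sj_t}$ for each edge $st$. In such a graph opposite edges have equal multiplicities, so some perfect matching has multiplicity at least $m$. The four-cycle in the display contains a different perfect matching. Keeping only these two matchings, we obtain
\[
\E\tr Y^4\le C\sum_{a,b,a',b'}|G_{aa'}G_{bb'}|^m\,|c_ac_bG_{ab}|\,|c_{a'}c_{b'}G_{a'b'}|\le C\sum_{a,b}c_a^2c_b^2G_{ab}^2,
\]
where the second step uses $2st\le s^2+t^2$ and \eqref{eq:dom}. By \eqref{eq:Sq}, the right side is at most
\[
C\lambda^{-2}\|S_q\|_\HS^2\le C\lambda^{-2}\|S_q\|\|S_{q-1}\|\le C\lambda^{-2q/m}.
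\]
Since $\|Y\|^4\le\tr Y^4$, applying (G2) to this polynomial gives \eqref{eq:deriv}.
\end{proof}

\subsection{Comparison with a Gaussian matrix}

Let $M'=\sum g_{i\ell}A_{i\ell}$, where the vectors $(g_{i\ell})_{i\le n}\sim\mathcal N(0,K)$ are independent of each other and of $M$.

\begin{lemma}\label{lem:univ}
For $\theta\in\R$, we have $|\E\tr e^{\ii\theta M}-\E\tr e^{\ii\theta M'}|\le CB^C(1+|\theta|)^CN\lambda^{-1/(2m)}$.
\end{lemma}

\begin{proof}
In this proof, $O(\cdot)$ hides a factor $CB^C(1+|\theta|)^C$. Let $\Theta(M)=\tr e^{\ii\theta M}$. By Duhamel's formula, its derivatives satisfy
\begin{equation}\label{eq:duhamel}
|\Theta^{(p)}(M)[Y_1,\dots,Y_p]|\le|\theta|^p\,\|Y_1\|_1\|Y_2\|\cdots\|Y_p\|.
\end{equation}
Put $M_t=\sqrt tM+\sqrt{1-t}M'$. Gaussian integration by parts gives
\[
2\frac d{dt}\E\Theta(M_t)=\sum_{i,\ell}\Big(t^{-1/2}\,\E[\sigma(W_\ell x_i)F]-\sum_jK_{ij}\,\E F_j\Big),
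\]
where, in the term $(i,\ell)$, $F=\Theta'(M_t)[A_{i\ell}]$ and $F_j=\Theta''(M_t)[A_{i\ell},A_{j\ell}]$. There are $N\lambda$ terms, so it suffices to show that each is $O(\lambda^{-1-1/(2m)})$.

Fix $(i,\ell)$. Let $\rho$ have density $(m+1)(1-\rho)^m$ on $[0,1]$, and let $\tilde W$ be a standard Gaussian matrix, both independent of everything else. Put $a=(\rho W_\ell+\sqrt{1-\rho^2}\,\tilde W)x_i$. The rank assumption means that $\E\nabla^q\sigma=0$ for $q\le m$. Taylor's formula in the correlation parameter, together with (G3), therefore gives
\begin{equation}\label{eq:ibp}
\E[\sigma(W_\ell x_i)F]=\frac1{(m+1)!}\,\E\langle\nabla^{m+1}\sigma(a),\nabla_{i\ell}^{m+1}F\rangle.
\end{equation}
Expand $\nabla_{i\ell}^{m+1}F$ by the chain rule. The term in which all the derivatives fall on one copy of $M$ is $\sqrt t\sum_jG_{ij}^{m+1}\nabla^{m+1}\sigma(W_\ell x_j)F_j$. Every other term contains at least two derivatives of $M$, whose orders are at most $m$ and sum to $m+1$. By \eqref{eq:deriv} and \eqref{eq:duhamel}, its $L^2$ norm is $O(t\lambda^{-1/2}\lambda^{-(m+1)/(2m)})$. Hence
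\[
t^{-1/2}\,\E[\sigma(W_\ell x_i)F]=\sum_jG_{ij}^{m+1}\,\E[Z_jF_j]+O(\lambda^{-1-1/(2m)}),
\]
where $Z_j=\langle\nabla^{m+1}\sigma(a),\nabla^{m+1}\sigma(W_\ell x_j)\rangle/(m+1)!$ has $L^2$ norm $O(1)$.

Formula \eqref{eq:ibp} with $\sigma(W_\ell x_j)$ in place of $F$ reads $K_{ij}=G_{ij}^{m+1}\E Z_j$. By \eqref{eq:dom}, it remains to bound the covariance of $Z_j$ and $F_j$. Apart from $\rho$ and $\tilde W$, the variable $Z_j$ depends only on the restriction of $W_\ell$ to the span of $x_i$ and $x_j$. For $j\ne i$ we have $|G_{ij}|\le50^{-1/m}$, so these vectors form a well-conditioned basis of their span. Apply the Poincar\'e inequality to the conditional expectation of $F_j$ given this restriction. We get
\[
|\mathrm{Cov}(Z_j,F_j)|\le O(1)\big(\|\nabla_{i\ell}F_j\|_{L^2}+\|\nabla_{j\ell}F_j\|_{L^2}\big)=O(\lambda^{-1-1/(2m)}),
\]
by \eqref{eq:duhamel} and the case $q=1$ of \eqref{eq:deriv}.
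\end{proof}

\subsection{Comparison with a free model}

Write $M'=\sum_\alpha\xi_\alpha V_\alpha$, with independent standard Gaussians $\xi_\alpha$ and symmetric matrices $V_\alpha$. Since $\|K\|\le2$, Lemma~\ref{lem:params} gives
\[
\chi:=\sum_{\alpha,\beta}(\tr V_\alpha V_\beta)^2\le CN\lambda^{-2/m}.
\]
Let $\mathsf a_\alpha$ be the creation operators on the full Fock space, so that $\mathsf a_\alpha^*\mathsf a_\beta=\one\{\alpha=\beta\}$. Let $\omega$ be the vacuum state. The operators $\mathsf a_\alpha+\mathsf a_\alpha^*$ form a free semicircular family: $\omega$ is a trace on the algebra they generate, and their moments count noncrossing pairings \cite[Lectures 7 and 8]{NS}. Put
\[
M_\free=\sum_\alpha V_\alpha\otimes(\mathsf a_\alpha+\mathsf a_\alpha^*).
\]

\begin{lemma}\label{lem:free}
For $\theta\in\R$, we have $|\E\tr e^{\ii\theta M'}-(\tr\otimes\,\omega)e^{\ii\theta M_\free}|\le C\chi e^{2|\theta|}$.
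\end{lemma}

\begin{proof}
Assume $\theta\ge0$. Put $U(\theta)=\E e^{\ii\theta M'}$ and $U_\free(\theta)=(\mathrm{id}\otimes\omega)e^{\ii\theta M_\free}$; both are contractions. The completely positive map $\mathcal S(A)=\sum_\alpha V_\alpha AV_\alpha$ has norm $\|\E M^2\|\le1.02$ for the operator norm, and by duality also for the trace norm.

Splitting a noncrossing pairing at the partner of its first element shows that the moments $P_p=(\mathrm{id}\otimes\omega)M_\free^p$ satisfy $P_{p+2}=\sum_{a+b=p}\mathcal S(P_a)P_b$. Equivalently,
\[
U_\free'(\theta)=-\int_0^\theta\mathcal S(U_\free(s))\,U_\free(\theta-s)\,ds.
\]
For the Gaussian matrix, integration by parts gives
\[
U'(\theta)=-\int_0^\theta\E\big[\mathcal S(e^{\ii sM'})\,e^{\ii(\theta-s)M'}\big]\,ds.
\]
Make the two copies of $M'$ independent by means of (G3). By Duhamel's formula, this changes the integrand, in trace norm, by at most
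\[
s(\theta-s)\sup_{\|O_1\|,\dots,\|O_4\|\le1}\Big|\sum_{\alpha,\beta}\tr(V_\alpha O_1V_\beta O_2V_\alpha O_3V_\beta O_4)\Big|.
\]
Up to a permutation of indices, the sum is the scalar product of the four-index arrays $\sum_\alpha V_\alpha\otimes V_\alpha$ and $\sum_\beta O_1V_\beta O_2\otimes O_3V_\beta O_4$. Each has Euclidean norm at most $\sqrt\chi$, so the supremum is at most $\chi$. Thus $\Delta(\theta)=\|U(\theta)-U_\free(\theta)\|_1$ satisfies
\[
\Delta(\theta)\le\chi\theta^4+3\int_0^\theta(\theta-s)\Delta(s)\,ds.
\]
Multiply by $e^{-2\theta}$ and take the supremum over a bounded interval. Since $3\int_0^\infty se^{-2s}ds=3/4$, we get $\Delta(\theta)\le C\chi e^{2\theta}$.
\end{proof}

\subsection{Completing the proof of Proposition~\ref{prop:matrix}}

We first locate the free spectrum. For real matrices $T_\alpha$, the operator $\mathsf T=\sum T_\alpha\otimes\mathsf a_\alpha$ satisfies $\mathsf T^*\mathsf T=\sum T_\alpha^\top T_\alpha\otimes1$.

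In case (b), this gives $\|M_\free\|\le2\|\E M^2\|^{1/2}\le2.1$. Let $\mu$ be the expected eigenvalue counting measure of $M$, and let $\mu_\free$ be the spectral measure of $M_\free$ under $\tr\otimes\,\omega$. The latter is supported on $S=[-2.1,2.1]$.

In case (a), let $T_\alpha$ and $J_\free$ be the upper right blocks of $V_\alpha$ and $M_\free$. Then
\[
J_\free^*=\sum T_\alpha^\top\otimes\mathsf a_\alpha+\sum T_\alpha^\top\otimes\mathsf a_\alpha^*.
\]
Since $\sum T_\alpha T_\alpha^\top=K\circ G$, the first summand multiplies the norm of every vector by a factor in $[0.98,1.02]$. The second has norm $\|\E J^\top J\|^{1/2}\le\sqrt{\lambda/k}\le0.02$. Let $\mu=\E\sum_{i\le n}(\delta_{s_i}+\delta_{-s_i})$, and let $\mu_\free$ be the spectral measure of $(J_\free J_\free^*)^{1/2}$ plus its reflection. Then $\mu_\free$ is supported on $S=\{s:0.96\le|s|\le1.04\}$. Both measures have mass $2n$. By traciality, they differ from the spectral measures of $M$ and $M_\free$ by the same atom at zero.

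In both cases, Lemmas~\ref{lem:univ} and~\ref{lem:free} give
\begin{equation}\label{eq:fourier}
|\hat\mu(\theta)-\hat\mu_\free(\theta)|\le CB^CN\lambda^{-1/(2m)}e^{2|\theta|}.
\end{equation}
Take $p\in\{0,2\}$ in case (a) and $p=2$ in case (b). Then $\int s^pd\mu=\int s^pd\mu_\free\le CN$.

Let $\varphi$ be the indicator of the $0.01$-neighborhood of $S$, convolved with the density of $\mathcal N(0,1/T)$. For $T\ge C$, we have $1-\varphi\le2e^{-cT}$ on $S$, and $\varphi\le1/2$ at distance more than $0.02$ from $S$. The Fourier transform of $s^p\varphi(s)$ is bounded by $C(1+\theta^2)e^{-\theta^2/(2T)}$. By Fourier inversion and \eqref{eq:fourier},
\begin{align*}
\frac12\int_{\dist(s,S)>0.02}s^p\,d\mu&\le\int s^p(1-\varphi)\,d\mu=\int s^p(1-\varphi)\,d\mu_\free+\int s^p\varphi\,d(\mu_\free-\mu)\\
&\le CN\big(e^{-cT}+B^C\lambda^{-1/(2m)}e^{CT}\big).
\end{align*}
With $T=C+c'\log\lambda$ for a small constant $c'$, this is at most $CB^CN\lambda^{-\delta}$. Part (b) follows, since there $N=n/\lambda$. In case (a) we have $N\le Cn$, and for $s\ge0$,
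\[
\dist(s,[0.9,1.1])^2\le(1+s^2)\,\one\{\dist(s,S)>0.02\}.
\]
This proves part (a). \qed

\section{Random data}\label{app:random}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Put $\gamma=7/\sqrt d$. For large $d$ we have $n\le\gamma^{-3\nu}$. By Theorem~\ref{thm:main}, it suffices to show that the data are $\gamma$-dispersed with probability tending to one. Let $x$ be uniform on the sphere and let $\Pi$ be a fixed orthogonal projection of rank $p$. Writing a standard Gaussian vector in polar coordinates and applying Jensen's inequality to the radius, we get
\begin{equation}\label{eq:mgf}
\E\exp(d\|\Pi x\|^2/4)\le2^{p/2}.
\end{equation}
Use this with $p=1$, conditionally on $x_i$. The first condition of Definition~\ref{def:disp} fails with probability at most $n2^{n/2}e^{-49n/4}$. Also, outside an event of probability $2n^2e^{-d/(16L^2)}$, we have $|G_{ij}|\le1/(2L)$ for all $i\ne j$. In that case any $2L$ data points have a Gram matrix of norm at most $2$.

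Fix $U\subset[n]$ of size $2L$. For $j\in U$, let $\Pi_j$ project on the span of $\{x_i:i\in U,\ i<j\}$. Applying \eqref{eq:mgf} to the points one after another shows that $\sum_{j\in U}\|\Pi_jx_j\|^2\le12L^2/d$, except with probability $2^{2L^2}e^{-3L^2}\le e^{-L^2}$. When both events hold,
\[
\sum_{i,j\in U,\ i\ne j}G_{ij}^2\le4\sum_{j\in U}\|\Pi_jx_j\|^2\le\frac{48L^2}d\le L^2\gamma^2.
\]
Since $L$ is of order $d^{1/16}$, a union bound over the at most $n^{2L}$ sets $U$ gives the second condition.
\end{proof}

\end{document}
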